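# The Oracle Complexity of Multi-Block Splitting for Every Coupling: Closed-Form Parameters Are Optimal up to a Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting methods such as ADMM can be tuned once from curvature bounds, or adapted while they run. With many blocks, one must also decide how often to solve each block's subproblem. We determine the best performance that any such strategy can reach. The objective is a known convex quadratic plus $m$ unknown convex terms, with known linear coupling and known curvature bounds. These data define a matrix $Z$, assumed positive definite, and one number per block, $\kappa_i=\|Z_{ii}\|\,\|(Z^{-1})_{ii}\|$. We charge $w_i$ for a subproblem of block $i$, charge nothing for linear algebra with known matrices, and take the worst case over the dimension. The least expected cost of reducing the root-mean-square primal–dual error by a factor $\varepsilon\le 1/2$ is then, up to absolute constants,

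$$\sum_{i=1}^m w_i\Big(1+\frac{\log(1/\varepsilon)}{\lambda_i}\Big),\qquad \lambda_i=\log\frac{\sqrt{\kappa_i}+1}{\sqrt{\kappa_i}-1}.$$

The lower bound holds for each individual coupling, on quadratic problems, against all randomized algorithms that choose blocks and penalties adaptively. The upper bound holds on all convex problems in the class and uses fixed, closed-form parameters. A simpler method comes within a factor of two of the optimum, apart from $2\log(1/\varepsilon)+1$ further subproblems per block.

## 1 Introduction

We study the problem

$$\min_{u\in\mathbb R^{n\times d}}\ \frac12\langle u,Hu\rangle+\sum_{i=1}^m f_i(C_iu). \tag{1}$$

The matrices $H\succeq0$ and $C_i\in\mathbb R^{n_i\times n}$ are known. Each $f_i$ is closed, proper, $\mu_i$-strongly convex and $L_i$-smooth, with known bounds $0\le\mu_i<L_i\le\infty$. It is accessed only through its subproblems, such as proximal steps. The width $d$ is the dimension of the variable carried by each row. Problem (1) includes regularized least squares, finite sums, generalized linear models and discretized diffusion equations.

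For a sum of two quadratics, Anonymous (2027) selects the parameters of ADMM in closed form from four extreme eigenvalues, and reports that this one-shot choice competes well with adaptive rules. That result optimizes a bound within one family of iterations. It leaves open whether a method that learns from its iterates could do fundamentally better. With $m$ blocks there is much more room for adaptation. A method can change every penalty, concentrate on blocks that appear to lag, randomize its order, and extrapolate from its entire history.

We show that, for worst-case subproblem counts, all of this freedom is worth at most an absolute constant factor. The constant is independent of $m$, the coupling and the curvature bounds. Throughout, the matrix $Z$ in (2) is assumed positive definite. Our contributions are as follows.

- **A lower bound for each coupling.** In sufficiently high dimension, every randomized adaptive algorithm has expected cost at least $\log(1/\varepsilon)\sum_i w_i/\lambda_i$ on some quadratic instance (Theorem 3).
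- **A closed-form method within a factor of two.** One penalty, one relaxation factor and one sampling probability per block give twice this cost, plus $2\log(1/\varepsilon)+1$ calls per block (Theorem 4).
- **A matching bound in every regime.** A second method removes the additive logarithm, which matters when some blocks are weakly coupled (Theorem 5). Its parameters do not depend on the costs $w_i$. Thus each block can be called as rarely as its own lower bound permits, simultaneously and up to a constant.

## 2 Related Work

One line of work tunes a given splitting scheme. Ghadimi et al. (2015), Song et al. (2024) and Anonymous (2027) treat quadratic problems. Giselsson & Boyd (2017) select a metric by minimizing a condition number. Briceño-Arias & Roldán (2026) optimize a modified Peaceman–Rachford method for two smooth strongly convex functions. Bassett & Barkley (2024) design multi-block resolvent methods by semidefinite programming. Adaptive penalties appear in Boyd et al. (2011) and Xu et al. (2017). The tightness statements in this literature concern the scheme being analyzed.

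A second line studies randomized methods and their limits. The closest result is that of Woodworth & Srebro (2016). For averages of $m$ functions with common condition number $\chi$, they prove a randomized lower bound of order $m+\sqrt{m\chi}\log(1/\varepsilon)$ with proximal oracles, up to factors inside the logarithm and for $\chi$ large compared with $m$. Point-SAGA (Defazio, 2016) attains this order. Hannah et al. (2018) show that a factor $\log(m/\chi)$ can be saved when $\chi\ll m$. For general couplings, accelerated coordinate methods (Lin et al., 2015; Allen-Zhu et al., 2016; Nesterov & Stich, 2017) give upper bounds in terms of a global strong convexity constant. Agarwal et al. (2020) use leverage scores to accelerate empirical risk minimization. We know of no earlier characterization of the randomized complexity of each fixed coupling.

Several ingredients are borrowed. Direct sums of chain instances come from Woodworth & Srebro (2016). Our passage from chains to arbitrary randomized algorithms is in the spirit of the block Krylov reduction of Chewi et al. (2023), although we give a separate proof. Algorithm 1 is related to Point-SAGA and to the separating hyperplanes of projective splitting (Eckstein & Svaiter, 2008). Algorithm 2 uses control variates as in Johnson & Zhang (2013) and Hannah et al. (2018).

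## 3 Methodology

We first reduce (1) to a form governed by one matrix and define the block condition numbers. We then give the lower bound and the two algorithms.

### 3.1 Normal Form and Oracle Model

Inner products are Frobenius, and $\|p\|_A^2=\langle p,Ap\rangle$. For coefficient matrices, $\|\cdot\|$ is the spectral norm. Put $r_i=L_i-\mu_i$, with $1/\infty=0$, and $\bar n=\sum_i n_i$. Let $C$ stack the $C_i$, and let $E_i\in\mathbb R^{\bar n\times n_i}$ embed block $i$. Define

$$H_\mu=H+\sum_i\mu_iC_i^\top C_i,\qquad Z=CH_\mu^{-1}C^\top+\operatorname{diag}(r_i^{-1}I_{n_i}). \tag{2}$$

We assume $H_\mu\succ0$ and $Z\succ0$. The second condition is automatic if every $L_i$ is finite.

To a pair $(x,g)$ with $g\in\partial f_i(x)$, associate

$$p=g-\mu_ix,\qquad y=x-p/r_i. \tag{3}$$

**Proposition 1.** *The pairs (3) form the graph of $\partial h_i$ for a closed proper convex function $h_i$. There is a unique $p^\star$ with $-(Zp^\star)_i\in\partial h_i(p_i^\star)$ for all $i$. The solution of (1) is $u^\star=-H_\mu^{-1}C^\top p^\star$.*

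*Proof.* See Appendix A.1. □

An estimate $\hat p$ gives $\hat u=-H_\mu^{-1}C^\top\hat p$. We measure the primal–dual error

$$\|\hat p-p^\star\|_Z^2=\|\hat u-u^\star\|_{H_\mu}^2+\sum_i r_i^{-1}\|\hat p_i-p_i^\star\|^2 .$$

A *call to block $i$* specifies $\Gamma_i\succ0$ and $a\in\mathbb R^{n_i\times d}$. It returns the unique pair $(x,g)$ whose coordinates (3) satisfy

$$y+\Gamma_ip=a, \tag{4}$$

together with $f_i(x)$. The usual subproblem

$$\min_x\ f_i(x)+\tfrac12\|x\|_{\Theta_i}^2-\langle v,x\rangle$$

is the call with $\Gamma_i=r_i^{-1}I+(\mu_iI+\Theta_i)^{-1}$ and $a=(\mu_iI+\Theta_i)^{-1}v$. If $L_i<\infty$, a gradient evaluation is the call with $\Gamma_i=r_i^{-1}I$.

In the **scalar model**, $\Gamma_i$ must be a multiple of the identity. In the **matrix model**, it can be any symmetric positive definite $n_i\times n_i$ matrix. All results hold in both models.

An *algorithm* knows $H$, $C$, $d$ and the curvature bounds. It chooses each block, penalty and query as a measurable function of earlier answers and its own randomness. It eventually stops and outputs $\hat p$. Let $N_i$ count its calls to block $i$. We call it *$\varepsilon$-accurate* if

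$$\mathbb E\|\hat p-p^\star\|_Z^2\le\varepsilon^2\|p^\star\|_Z^2$$

for all admissible $f=(f_1,\dots,f_m)$. For costs $w_i>0$, define

$$\mathcal C_w(\varepsilon)=\sup_d\ \inf_{\varepsilon\text{-accurate algorithms}}\ \sup_f\ \mathbb E\sum_iw_iN_i .$$

### 3.2 Block Condition Numbers

Define $\kappa_i$ and a penalty $\Gamma_i$ as follows.

| Model | $\kappa_i$ | $\Gamma_i$ |
|---|---|---|
| Scalar | $\Vert Z_{ii}\Vert\,\Vert(Z^{-1})_{ii}\Vert$ | $\big(\Vert Z_{ii}\Vert/\Vert(Z^{-1})_{ii}\Vert\big)^{1/2}I$ |
| Matrix | largest eigenvalue of $(Z^{-1})_{ii}Z_{ii}$ | the positive definite solution of $\Gamma_i(Z^{-1})_{ii}\Gamma_i=Z_{ii}$ |

Since $(Z^{-1})_{ii}\succeq Z_{ii}^{-1}$, we have $\kappa_i\ge1$. When $n_i=1$ the two models agree, and $\kappa_i$ is the variance inflation factor of regression analysis. Put

$$\rho_i=\frac{\sqrt{\kappa_i}-1}{\sqrt{\kappa_i}+1},\qquad \lambda_i=\log(1/\rho_i)\in(0,\infty].$$

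**Theorem 2.** *There is an absolute constant $C_0$ such that, for all data with $H_\mu\succ0$ and $Z\succ0$, all $w_i>0$ and all $0<\varepsilon\le1/2$,*

$$\frac37\sum_iw_i\Big(1+\frac{\log(1/\varepsilon)}{\lambda_i}\Big)\ \le\ \mathcal C_w(\varepsilon)\ \le\ C_0\sum_iw_i\Big(1+\frac{\log(1/\varepsilon)}{\lambda_i}\Big).$$

*Proof.* Combine Theorems 3 and 5 below, using $\max\{\frac34A,B\}\ge\frac37(A+B)$ for $A,B\ge0$. □

Both algorithms use only the penalties in the table. These correspond to ordinary subproblems with

$$\Theta_i=(\Gamma_i-r_i^{-1}I)^{-1}-\mu_iI\succeq0 .$$

This matrix is finite if $C_i\ne0$ in the scalar model, or if $C_i$ has full row rank in the matrix model (Appendix A.1).

### 3.3 A Lower Bound for All Algorithms

**Theorem 3.** *For $0<\varepsilon<1$,*

$$\mathcal C_w(\varepsilon)\ge\max\Big\{\log(1/\varepsilon)\sum_i\frac{w_i}{\lambda_i},\ \ (1-\varepsilon^2)\sum_iw_i\Big\}.$$

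*The bound remains true if every $f_i$ is restricted to be quadratic, with a linear constraint allowed when $L_i=\infty$.*

*Proof.* See Appendices A.2 and A.3. □

The proof uses two kinds of vectors. If $p$ is supported on block $i$, or if $Zp$ is, then $\langle p_j,(Zp)_j\rangle=0$ for every $j\ne i$. Combining the two kinds gives a chain that only calls to block $i$ can advance. Each such call reduces the undiscovered part of the solution by at most the factor $\rho_i$. We place $m$ such chains side by side and hide them by a random rotation.

### 3.4 Closed-Form Parameters within a Factor of Two

Let $\Gamma=\operatorname{diag}(\Gamma_i)$ contain the penalties from the table. To describe the algorithms, rescale

$$p\mapsto\Gamma^{1/2}p,\qquad y\mapsto\Gamma^{-1/2}y,\qquad Z\mapsto\Gamma^{-1/2}Z\Gamma^{-1/2}.$$

This preserves monotonicity and the error measure. **In Sections 3.4 and 3.5 and in Appendix A.4, we use the rescaled variables.** In these variables $\Gamma=I$ and

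$$\|Z_{ii}\|=\|(Z^{-1})_{ii}\|=\sqrt{\kappa_i}. \tag{5}$$

A call solves $p+y=a$. Write $\mathcal R_i(a)=p-y$. Monotonicity of $\partial h_i$ makes $\mathcal R_i$ nonexpansive, and the blockwise map $\mathcal R$ satisfies

$$\mathcal R\big((I-Z)p^\star\big)=(I+Z)p^\star. \tag{6}$$

> **Algorithm 1: Randomized splitting with closed-form parameters**
>
> **Initialize:** $c^0=0$ and $\Sigma=\sum_i(1+\sqrt{\kappa_i})$.
>
> **Repeat:**
> 1. Draw $i$ with probability $(1+\sqrt{\kappa_i})/\Sigma$.
> 2. Call block $i$ at $a=((I-Z)c^k)_i$, obtaining $(p,y)$.
> 3. Set $c^{k+1}=c^k+(1+\sqrt{\kappa_i})^{-1}(I+Z^{-1})E_i(p-c_i^k)$.

**Theorem 4.** *In every dimension and for all admissible $f$,*

$$\mathbb E\|c^k-p^\star\|_Z^2\le(1-2/\Sigma)^k\|p^\star\|_Z^2 .$$

*After $\lceil\Sigma\log(1/\varepsilon)\rceil$ steps, Algorithm 1 is $\varepsilon$-accurate. Its expected cost is at most*

$$2\,\mathcal C_w(\varepsilon)+\big(2\log(1/\varepsilon)+1\big)\sum_iw_i .$$

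*Proof.* Put $e=c^k-p^\star$, $e_-=(I-Z)e$ and $e_+=(I+Z)e$. Suppose block $i$ is drawn, and let $\delta=p-c_i^k$ and $\eta_i=(1+\sqrt{\kappa_i})^{-1}$. Since $\mathcal R_i(a)=2p-a$, nonexpansiveness and (6) give

$$\|e_{+,i}+2\delta\|\le\|e_{-,i}\| .$$

By (5), the $i$th diagonal block of $(I+Z^{-1})Z(I+Z^{-1})=Z+2I+Z^{-1}$ has norm at most $2/\eta_i$. Therefore

$$\begin{aligned}\|c^{k+1}-p^\star\|_Z^2&\le\|e\|_Z^2+2\eta_i\big(\langle e_{+,i},\delta\rangle+\|\delta\|^2\big)\\&\le\|e\|_Z^2+\frac{\eta_i}2\big(\|e_{-,i}\|^2-\|e_{+,i}\|^2\big).\end{aligned}$$

Average with probabilities $1/(\eta_i\Sigma)$ and use $\|e_+\|^2-\|e_-\|^2=4\|e\|_Z^2$. This proves the contraction.

At the stated stopping time, $\mathbb EN_i\le(1+\sqrt{\kappa_i})\log(1/\varepsilon)+1$. Since $\lambda_i=2\operatorname{arsinh}\big((\kappa_i-1)^{-1/2}\big)$,

$$1+\sqrt{\kappa_i}\le2+\sqrt{\kappa_i-1}\le2+2/\lambda_i .$$

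Theorem 3 now gives the cost bound. □

### 3.5 Parameter Selection for Weakly Coupled Blocks

If $\kappa_i$ is close to one, Theorem 3 permits far fewer than $\log(1/\varepsilon)$ calls to block $i$. Calling that block rarely leaves a large error in its own coordinates. Moreover, many weakly coupled blocks can have a strong collective effect. The next method estimates this collective effect by sampling, and refreshes each block on its own time scale.

Define the commuting matrices

$$S=(I-Z)(I+Z)^{-1},\qquad J=Z+Z^{-1}-2I\succeq0,\qquad K=J+4I .$$

For $\varepsilon\le1/2$, set

$$\bar\lambda_i=\min\{\lambda_i,\log(1/\varepsilon)\},\qquad q_i=\frac{336(1+\bar\lambda_i)^2}{\sinh(\bar\lambda_i/2)},\qquad T=\big\lceil\tfrac12\log(2/\varepsilon)\big\rceil .$$

Choose $\tau>0$ such that $1/\tau$ is an integer, $\tau\le1/20$, $\tau\|K\|\le1/4$ and $\tau\sum_iq_i\le1$. Put $\ell_i=\lceil\bar\lambda_i/(20\tau)\rceil$.

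> **Algorithm 2: Randomized splitting with blockwise refreshes**
>
> **Initialize:** $b^0=\chi^0=0$ and anchors $s_i=0$. For each $i$, divide the steps into consecutive windows of length $\ell_i$. Independently mark one uniformly random step in each window. Draw $k_\star$ independently and uniformly from $\{T/\tau,\dots,(T+1)/\tau-1\}$.
>
> **For** $k=0,\dots,k_\star-1$, write $z^k=\mathcal R(Sb^k)$ and evaluate its blocks only where needed:
> 1. Put $v^k=\chi^k+s$. Select at most one block, choosing $i$ with probability $\tau q_i$. If $i$ is selected, set $\hat z^k=v^k+E_i(z_i^k-v_i^k)/(\tau q_i)$. Otherwise set $\hat z^k=v^k$.
> 2. If step $k$ is marked for block $i$, compute $z_i^k-\chi_i^k$. This becomes $s_i$ when the **next** window of block $i$ begins.
> 3. Set $b^{k+1}=b^k+\tau K(\hat z^k-b^k)$ and $\chi^{k+1}=\chi^k+\tau J(\hat z^k-b^k)$.
>
> **Output:** $\hat p=(I+Z)^{-1}\mathcal R(Sb^{k_\star})$.

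**Theorem 5.** *For $0<\varepsilon\le1/2$, Algorithm 2 is $\varepsilon$-accurate in every dimension. For an absolute constant $C_0$ and every $i$,*

$$\mathbb EN_i\le C_0\Big(1+\frac{\log(1/\varepsilon)}{\lambda_i}\Big).$$

*Proof.* See Appendix A.4. □

The constants in Algorithm 2 are chosen to keep the proof short, and $C_0$ is large.

## 4 Applications

We now evaluate the block condition numbers for several families. In this section $Z$ is the original matrix (2), and $n_i=1$. When all $L_i$ are finite, put $H_L=H+\sum_iL_iC_i^\top C_i$. The Woodbury identity gives

$$\kappa_i=\big(1+r_iC_iH_\mu^{-1}C_i^\top\big)\big(1-r_iC_iH_L^{-1}C_i^\top\big). \tag{7}$$

Thus the complexity is determined by the two extreme Hessians $H_\mu$ and $H_L$.

**Finite sums.** Take $n=1$, $H=0$ and $C_i=1$. With $\mu=\sum_i\mu_i$ and $L=\sum_iL_i$, equation (7) becomes

$$\kappa_i=1+\frac{r_i\sum_{j\ne i}r_j}{\mu L}.$$

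Theorem 2 gives the randomized complexity for arbitrary unequal curvature bounds and costs. For $m\ge2$ identical classes with condition number $\chi\ge2$, and unit costs, it has order

$$m+\sqrt{m\chi}\,\log(1/\varepsilon)\quad(\chi\ge m),\qquad m+\frac{m\log(1/\varepsilon)}{\log(1+m/\chi)}\quad(\chi\le m).$$

These are the regimes of Woodworth & Srebro (2016) and Hannah et al. (2018), respectively.

**Two-block linear quadratic problems.** In the notation of Anonymous (2027), let the two Hessians have spectra in $[\alpha_1,\alpha_n]$ and $[\ell_1,\ell_n]$. Then

$$\kappa_1=\kappa_2=\frac{(\alpha_1+\ell_n)(\alpha_n+\ell_1)}{(\alpha_1+\ell_1)(\alpha_n+\ell_n)}.$$

The corresponding $\rho_1$ equals the contraction factor in Theorem 3.4 of Briceño-Arias & Roldán (2026), whose method calls each block once per iteration. Hence the coefficient of $\log(1/\varepsilon)$ in Theorem 3 is exact in this case.

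**Heterogeneous diffusion and generalized linear models.** Let $H=0$, let $C$ have full column rank, and let all blocks have the same bounds, with ratio $\chi$. Write $\sigma_i=C_i(C^\top C)^{-1}C_i^\top$ for the leverage scores. If $C$ is a grounded incidence matrix, these are effective resistances. Equation (7) gives

$$\kappa_i=1+\sigma_i(1-\sigma_i)\frac{(\chi-1)^2}{\chi}.$$

Since $\sum_i\sigma_i=n$, Cauchy–Schwarz yields $\Sigma\le2m+\sqrt{\chi\,n(m-n)}$. The factor $1-\sigma_i$ shows that rows of very high leverage need few calls, just as rows of very low leverage do.

**Pointwise nonsmooth terms on a grid.** Let $H$ be the Dirichlet Laplacian on a cubic grid with $m$ nodes. Take $C=I$, $\mu_i=0$ and $L_i=\infty$, which includes obstacle problems. Then $Z=H^{-1}$, and $\kappa_i=H_{ii}(H^{-1})_{ii}$ is the expected number of visits to $i$ by a random walk started there and killed at the boundary.

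In three dimensions this number is bounded. Algorithm 1 therefore needs an expected $O(\log(1/\varepsilon))$ proximal calls per node for $\varepsilon\le1/2$, independently of the mesh, although $H$ has condition number of order $m^{2/3}$. This is a count of calls only. Maintaining $Zc$ requires a dense column of $H^{-1}$ at each step.

More generally, $Z\succeq\operatorname{diag}(\gamma_i)\succ0$ implies $\kappa_i\le Z_{ii}/\gamma_i$. So $\Sigma$ is never of larger order than the sum $\sum_i\sqrt{Z_{ii}/\gamma_i}$ that governs accelerated coordinate descent.

## 5 Conclusion

For every coupling with $Z\succ0$, the dimension-free subproblem complexity of splitting is determined up to absolute constants by the diagonal blocks of $Z$ and $Z^{-1}$. Fixed parameters computed from these blocks attain it, even in comparison with randomized adaptive algorithms.

The result does not bound the cost of linear algebra or optimize the number of parallel rounds. It also allows adaptation to help in fixed dimension or on particular instances. The exact leading constant for $m\ge3$ remains open. When all $\kappa_i$ are large, Theorems 3 and 4 locate it within a factor approaching two.

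## References

N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli, and A. Sidford. Leverage score sampling for faster accelerated regression and ERM. *ALT*, 2020.

Z. Allen-Zhu, Z. Qu, P. Richtárik, and Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *ICML*, 2016.

Anonymous. Closed-form parameter selection for ADMM and over-relaxed ADMM via spectral upper-envelope analysis. Submitted to *ICLR*, 2027.

R. L. Bassett and P. Barkley. Optimal design of resolvent splitting algorithms. arXiv:2407.16159, 2024.

S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Foundations and Trends in Machine Learning*, 3(1), 2011.

L. Briceño-Arias and F. Roldán. Optimal leveraging of smoothness and strong convexity for Peaceman–Rachford splitting. arXiv:2601.12190, 2026.

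S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

A. Defazio. A simple practical accelerated method for finite sums. *NeurIPS*, 2016.

J. Eckstein and B. F. Svaiter. A family of projective splitting methods for the sum of two maximal monotone operators. *Mathematical Programming*, 111, 2008.

E. Ghadimi, A. Teixeira, I. Shames, and M. Johansson. Optimal parameter selection for the alternating direction method of multipliers (ADMM): Quadratic problems. *IEEE Transactions on Automatic Control*, 60(3), 2015.

P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Transactions on Automatic Control*, 62(2), 2017.

R. Hannah, Y. Liu, D. O'Connor, and W. Yin. Breaking the span assumption yields fast finite-sum minimization. *NeurIPS*, 2018.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

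Q. Lin, Z. Lu, and L. Xiao. An accelerated randomized proximal coordinate gradient method and its application to regularized empirical risk minimization. *SIAM Journal on Optimization*, 25(4), 2015.

Y. Nesterov and S. U. Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. *SIAM Journal on Optimization*, 27(1), 2017.

J. Song, W. Lu, Y. Lei, Y. Tang, Z. Pan, and J. Duan. Optimizing ADMM and over-relaxed ADMM parameters for linear quadratic problems. *AAAI*, 2024.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

Z. Xu, M. Figueiredo, and T. Goldstein. Adaptive ADMM with spectral penalty parameter selection. *AISTATS*, 2017.

## A Appendix

### A.1 Proof of Proposition 1 and Properties of the Penalties

The function $\tilde f_i=f_i-\frac{\mu_i}2\|\cdot\|^2$ is convex and $r_i$-smooth. Hence

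$$h_i=\tilde f_i^*-\frac1{2r_i}\|\cdot\|^2$$

is closed, proper and convex. Fenchel duality shows that $g\in\partial f_i(x)$ is equivalent to $y\in\partial h_i(p)$ under (3).

The strongly convex function $\frac12\|p\|_Z^2+\sum_ih_i(p_i)$ has a unique minimizer $p^\star$. It is characterized by $y^\star:=-Zp^\star\in\prod_i\partial h_i(p_i^\star)$. With $u^\star=-H_\mu^{-1}C^\top p^\star$, the corresponding pairs $(x_i^\star,g_i^\star)$ satisfy

$$x_i^\star=y_i^\star+p_i^\star/r_i=C_iu^\star,\qquad Hu^\star+\sum_iC_i^\top g_i^\star=0 .$$

Thus $u^\star$ solves (1). It is unique because $H_\mu\succ0$. □

For the penalties, $Z\succeq\operatorname{diag}(r_i^{-1}I)$ and $H_\mu\succeq\mu_iC_i^\top C_i$ imply

$$r_i^{-1}I\preceq\big((Z^{-1})_{ii}\big)^{-1}\preceq Z_{ii}\preceq(r_i^{-1}+\mu_i^{-1})I,$$

where the last bound is omitted if $\mu_i=0$. In the matrix model, $\Gamma_i$ is the geometric mean of the two middle matrices. In the scalar model, it is the geometric mean of the smallest eigenvalue of the first and the largest eigenvalue of the second.

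In either case $r_i^{-1}I\preceq\Gamma_i\preceq(r_i^{-1}+\mu_i^{-1})I$. The lower inequality is strict under the conditions on $C_i$ in Section 3.2. This proves the assertion about $\Theta_i$.

Equation (5) is immediate in the scalar model. In the matrix model, the rescaled diagonal blocks of $Z$ and $Z^{-1}$ are equal, and their product is similar to the original $Z_{ii}(Z^{-1})_{ii}$.

### A.2 The Hard Quadratic Instance

Let $\mathcal V_j\subset\mathbb R^{n_j\times d}$ be a subspace with orthogonal projector $\Pi_j$, and let $o_j\perp\mathcal V_j$. We use the admissible functions

$$f_j(x)=\frac{\mu_j}2\|x\|^2+\frac{r_j}2\|\Pi_jx\|^2+\langle o_j,x\rangle. \tag{8}$$

If $r_j=\infty$, the middle term is the constraint $\Pi_jx=0$. In coordinates (3), the graph of $\partial f_j$ is

$$(o_j+\mathcal V_j)\times\mathcal V_j^\perp .$$

In the matrix model we will take $\mathcal V_j=\mathbb R^{n_j}\otimes\mathcal W_j$ for a subspace $\mathcal W_j\subset\mathbb R^d$. Every permitted $\Gamma_j$ then commutes with $\Pi_j$, as it also does in the scalar model. The answer to a call is

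$$p=o_j+\Gamma_j^{-1}\Pi_ja,\qquad y=a-\Gamma_jp,\qquad f_j(x)=\tfrac12\langle x,g+o_j\rangle. \tag{9}$$

Write $\mathbf e_j$ for the $j$th unit vector of $\mathbb Z^m$, and let $0^0=1$.

**Lemma 6.** *Fix an integer $Q\ge1$ and a probability vector $\omega\in\mathbb R^m$. In dimension $D=2m(Q+1)$, there is an instance (8) with $\|p^\star\|_Z=1$ and an increasing family of subspaces $\mathcal K(N)\subset\mathbb R^D$, indexed by $N\in\{0,\dots,Q\}^m$, such that $\mathcal K(0)=\{0\}$ and:*

1. *If $N_j<Q$ and the rows of $a$ lie in $\mathcal K(N)$, then the rows of $\Pi_ja$ and $o_j$ lie in $\mathcal K(N+\mathbf e_j)$.*
2. *Projecting the rows of $p^\star$ onto $\mathcal K(N)^\perp$ leaves squared $Z$-norm $\sum_i\omega_i\rho_i^{2N_i}$.*

*Proof.* We first construct one chain for a fixed block $i$. Abbreviate $\kappa=\kappa_i$ and $\rho=\rho_i$.

**Two modes.** Choose $\alpha,\beta\in\mathbb R^{n_i}$ with

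$$\alpha^\top Z_{ii}\alpha=\beta^\top(Z^{-1})_{ii}\beta=1 .$$

In the scalar model, take top eigenvectors of $Z_{ii}$ and $(Z^{-1})_{ii}$, respectively. In the matrix model, take $(Z^{-1})_{ii}Z_{ii}\alpha=\kappa\alpha$ and $\beta=Z_{ii}\alpha/\sqrt\kappa$. Put

$$\phi=E_i\alpha,\qquad\psi=Z^{-1}E_i\beta .$$

Both have unit $Z$-norm. For $j\ne i$, we have $\phi_j=0$ and $(Z\psi)_j=0$.

Let $U_k,V_k$, for $1\le k\le Q+1$, be an orthonormal basis of $\mathbb R^{2(Q+1)}$. Call $\operatorname{span}\{U_k,V_k\}$ *layer $k$*. Choose $t_k\ge0$ by

$$t_k^2=\tfrac12(1-\rho^2)\rho^{2(k-1)}\quad(k\le Q),\qquad t_{Q+1}^2=\tfrac12\rho^{2Q}.$$

Prescribe

$$p^\star=\sum_kt_k(\phi U_k^\top+\psi V_k^\top),\qquad y^\star=-Zp^\star. \tag{10}$$

The squared $Z$-norm beyond layer $N$ is $\rho^{2N}$ for $0\le N\le Q$. It remains to choose functions whose graphs contain the pairs $(p_j^\star,y_j^\star)$.

**Blocks $j\ne i$.** Take $o_j=0$ and $\mathcal V_j=\mathbb R^{n_j}\otimes\operatorname{span}\{V_k\}_k$. By (10), $p_j^\star\in\mathcal V_j$ and $y_j^\star\perp\mathcal V_j$. The projector $\Pi_j$ preserves every layer.

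**Block $i$.** Set

$$A_k=\frac{V_k+U_k}{\sqrt2},\qquad B_k=\frac{V_k-U_k}{\sqrt2},\qquad\sigma_\pm=\frac{\sqrt\kappa\pm1}{\sqrt2},$$

so that $\sigma_-=\rho\sigma_+$. Define

$$\begin{aligned}\mathsf p&=\sum_kt_k(U_k+\sqrt\kappa V_k)=\sum_kt_k(\sigma_+A_k+\sigma_-B_k),\\ \mathsf y&=\sum_kt_k(\sqrt\kappa U_k+V_k)=\sum_kt_k(\sigma_+A_k-\sigma_-B_k).\end{aligned}$$

Split $A_1^\perp$ into $Q$ orthogonal cells. For $k<Q$, cell $k$ is spanned by $B_k,A_{k+1}$. Cell $Q$ is spanned by $B_Q,A_{Q+1},B_{Q+1}$. The contributions of these cells to $\langle\mathsf p,\mathsf y\rangle$ are

$$t_{k+1}^2\sigma_+^2-t_k^2\sigma_-^2=0\quad(k<Q),\qquad t_{Q+1}^2(\sigma_+^2-\sigma_-^2)-t_Q^2\sigma_-^2=0 .$$

Let $\mathcal W$ be spanned by the projections of $\mathsf p$ onto the cells, and put $\mathsf o=t_1\sigma_+A_1$. Then

$$\mathsf p\in\mathsf o+\mathcal W,\qquad\mathsf o\perp\mathcal W,\qquad\mathsf y\perp\mathcal W .$$

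Cell $k$ lies in layers $k$ and $k+1$. Thus projection onto $\mathcal W$ maps the first $N$ layers into the first $N+1$. Also, $\mathsf o$ lies in layer 1.

In the matrix model, (10) gives $p_i^\star=\alpha\mathsf p^\top$ and $y_i^\star=-\beta\mathsf y^\top$. Take $\mathcal V_i=\mathbb R^{n_i}\otimes\mathcal W$ and $o_i=\alpha\mathsf o^\top$.

In the scalar model, define a layer-preserving linear isometry by

$$\iota(U_k)=\alpha U_k^\top/\|\alpha\|,\qquad\iota(V_k)=\beta V_k^\top/\|\beta\| .$$

Since $\|\alpha\|\|\beta\|=\kappa^{-1/2}$, equation (10) gives $p_i^\star=\|\alpha\|\iota(\mathsf p)$ and $y_i^\star=-\|\beta\|\iota(\mathsf y)$. Take $\mathcal V_i=\iota(\mathcal W)$ and $o_i=\|\alpha\|\iota(\mathsf o)$.

In both models, (10) is the solution by Proposition 1, and $\Pi_i$ advances by at most one layer.

**Combining the chains.** Place the $m$ chains in orthogonal column spaces. Multiply the solution and offsets of chain $i$ by $\sqrt{\omega_i}$. Let $\mathcal K(N)$ contain the first $N_i$ layers of chain $i$, for each $i$. The projector of block $j$ advances only chain $j$, and $o_j$ lies in the first layer of that chain. Both assertions follow. □

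### A.3 Proof of Theorem 3

An algorithm need not keep its queries in $\mathcal K(N)$. The next lemma shows that other directions give an arbitrarily small advantage in high dimension.

**Lemma 7.** *For every $Q$, $\omega$ and $\eta>0$, there is a dimension $d$ and a random instance (8), with $\|p^\star\|_Z=1$, on which every algorithm satisfies*

$$\mathbb E\|\hat p-p^\star\|_Z^2\ge\mathbb E\sum_i\omega_i\rho_i^{2N_i}-\Pr\Big(\sum_iN_i>Q\Big)-\eta. \tag{11}$$

*Proof.* Choose $M>DQ\bar n+1$ with $DQ\bar n/M\le\eta$, and put $d=DM$. Identify $\mathbb R^d$ with $\mathbb R^D\otimes\mathbb R^M$, and fix a unit vector $e\in\mathbb R^M$.

Starting from Lemma 6, use the projectors $\Pi_j\otimes I_M$ and the offsets $o_j\otimes e$. The solution is the former solution tensored with $e$. Finally, apply a Haar-distributed orthogonal map $O$ to all rows. We call the coordinates before this rotation *model coordinates*.

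For a subspace $\mathcal T\subset\mathbb R^M$, put

$$\mathcal S(N,\mathcal T)=\mathcal K(N)\otimes e+\mathbb R^D\otimes\mathcal T .$$

By Lemma 6 and (9), a call to block $j$ whose query rows lie in $\mathcal S(N,\mathcal T)$, in model coordinates, has answer rows in $\mathcal S(N+\mathbf e_j,\mathcal T)$. The rows of the offset lie there too.

**Revealing the rotation.** We follow the first $Q$ calls and reveal enough about $O$ to determine their answers. The revealed information includes the algorithm's random seed, a subspace $\mathcal S$, and the restriction $O|_{\mathcal S}$. We maintain the following property:

> Given the revealed information, $O$ is uniform among the orthogonal maps with the specified restriction to $\mathcal S$.

By invariance of Haar measure, this property persists if we reveal $Ov$ for an already determined vector $v$ and add $v$ to $\mathcal S$. It also persists if we reveal $O^{-1}z$ for an already determined vector $z$ and add $O^{-1}z$ to $\mathcal S$. Revealing independent randomness does not affect it.

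Initially $N=0$ and $\mathcal T=\{0\}$. Process the rows $z$ of each query one at a time.

Reveal $O^{-1}z$. Conditionally on the past, its component in $\mathcal S^\perp$ is either zero or has a uniform direction. In the second case, multiply this direction by an independent chi variable with $\dim\mathcal S^\perp$ degrees of freedom, and add an independent standard Gaussian vector in $\mathcal S$. In the first case, draw a fresh standard Gaussian vector in $\mathbb R^d$. Either way, we obtain a standard Gaussian matrix $G\in\mathbb R^{D\times M}$, independent of the past, with

$$O^{-1}z\in\mathcal S+\mathbb RG .$$

Add the rows of $G$ to $\mathcal T$, and reveal $O$ on the enlarged space $\mathcal S(N,\mathcal T)$.

After processing all rows of a query to block $j$, increase $N_j$ by one and reveal $O$ on the new $\mathcal S(N,\mathcal T)$. The answer, including the function value in (9), is now determined.

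At most $Q\bar n$ Gaussian matrices are used. Complete them to a sequence of exactly $Q\bar n$ independent ones. Then $\mathcal T$ is contained in a uniformly random subspace of dimension $DQ\bar n$, so

$$\mathbb E\|\operatorname{Proj}_{\mathcal T}e\|^2\le DQ\bar n/M\le\eta. \tag{12}$$

**The final error.** Suppose the algorithm stops within $Q$ calls. Its output is determined by the revealed information. Reversing the sign of $O$ on $\mathcal S^\perp$ preserves the conditional law. The conditional mean squared error is therefore at least the squared $Z$-norm of the solution's component in $\mathcal S^\perp$.

With $e'=e-\operatorname{Proj}_{\mathcal T}e$, we have the orthogonal decomposition

$$\mathcal S=(\mathbb R^D\otimes\mathcal T)\oplus(\mathcal K(N)\otimes e').$$

By Lemma 6, that component has squared $Z$-norm $\|e'\|^2\sum_i\omega_i\rho_i^{2N_i}$. The sum is at most one. Taking expectations, using (12), and discarding runs with more than $Q$ calls proves (11). □

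**Completion of the proof.** Suppose that in every dimension there is an $\varepsilon$-accurate algorithm with expected cost at most $\mathcal C<\infty$. It suffices to assume this on quadratic instances. Markov's inequality gives

$$\Pr\Big(\sum_iN_i>Q\Big)\le\frac{\mathcal C}{Q\min_iw_i}.$$

Let $W=\sum_iw_i/\lambda_i$. If $W>0$, choose $\omega_i=w_i/(\lambda_iW)$. Jensen's inequality, applied over the run and the indices with $\lambda_i<\infty$, gives

$$\mathbb E\sum_i\omega_i\rho_i^{2N_i}\ge\exp(-2\mathcal C/W).$$

Insert this into (11), and let $Q\to\infty$ and $\eta\to0$. We obtain $\mathcal C\ge W\log(1/\varepsilon)$. This is trivial if $W=0$.

Next choose $\omega_i=w_i/\sum_jw_j$. Since $\rho_i^{2N_i}\ge1-N_i$, the same limit gives

$$\varepsilon^2\ge1-\mathcal C\Big/\sum_iw_i .$$

This proves the second bound. □

### A.4 Proof of Theorem 5

We work in the rescaled variables and run the recursion for all $(T+1)/\tau$ steps. The stopping index $k_\star$ is independent of this trajectory.

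Let $b^\star=(I+Z)p^\star$. Direct calculation and (6) give

$$b^\star=\mathcal R(Sb^\star),\qquad I-S^2=4K^{-1},\qquad J=KS^2,\qquad K\succeq4I, \tag{13}$$

and $\|(I+Z)p\|_{K^{-1}}=\|p\|_Z$ for every $p$. Define

$$\nu_i=\frac2{e^{\bar\lambda_i}-1},\qquad B_i=14(1+\bar\lambda_i)^2e^{\bar\lambda_i/2}.$$

Then $q_i=24\nu_iB_i$. Since $\sqrt{\kappa_i}-1=2/(e^{\lambda_i}-1)\le\nu_i$, equation (5) gives

$$\|J_{ii}\|\le2\nu_i. \tag{14}$$

**Part 1: Separating the sampling noise.** Let $\mathbb E_k$ condition on all marks and on the block selections before step $k$. The noise $\xi^k=\hat z^k-z^k$ satisfies $\mathbb E_k\xi^k=0$. A variance is at most the corresponding second moment, so (14) gives

$$\mathbb E_k\|\xi^k\|_J^2\le\mathbb E_k\|\hat z^k-v^k\|_J^2\le\sum_i\frac{2\nu_i}{\tau q_i}\|z_i^k-v_i^k\|^2. \tag{15}$$

For the analysis only, define

$$\zeta^0=0,\qquad\zeta^{k+1}=(1-4\tau)\zeta^k+4\tau\xi^k,\qquad\tilde b^k=b^k-\zeta^k,\qquad\delta^k=z^k-\tilde b^k .$$

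The filtered noise $\zeta^k$ need not be small. Only $S\zeta^k$ affects the queries. Since $K=J+4I$,

$$\begin{aligned}\tilde b^{k+1}&=\tilde b^k+\tau K\delta^k+\tau J(\xi^k-\zeta^k)\\&=\tilde b^k+4\tau\delta^k+\tau J(\hat z^k-b^k).\end{aligned} \tag{16}$$

**Part 2: A one-step inequality.** Drop the index $k$ and put $e=\tilde b-b^\star$. By (13) and the first line of (16),

$$\begin{aligned}\mathbb E_k\|e^+\|_{K^{-1}}^2={}&\|e\|_{K^{-1}}^2+2\tau\langle e,\delta\rangle-2\tau\langle e,S^2\zeta\rangle\\&+\tau^2\|\delta-S^2\zeta\|_K^2+\tau^2\mathbb E_k\|J\xi\|_{K^{-1}}^2 .\end{aligned}$$

Nonexpansiveness gives $\|e+\delta\|=\|z-b^\star\|\le\|S(e+\zeta)\|$. Squaring and using (13), we obtain

$$2\langle e,\delta\rangle-2\langle e,S^2\zeta\rangle\le-4\|e\|_{K^{-1}}^2-\|\delta\|^2+\|S\zeta\|^2 .$$

Next, $\|S\|\le1$ and $\tau\|K\|\le1/4$ imply

$$\tau^2\|\delta-S^2\zeta\|_K^2\le\frac\tau2\big(\|\delta\|^2+\|S\zeta\|^2\big).$$

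Also $JK^{-1}J\preceq J$. Consequently,

$$\mathbb E_k\|e^+\|_{K^{-1}}^2\le(1-4\tau)\|e\|_{K^{-1}}^2-\frac\tau2\|\delta\|^2+\frac{3\tau}2\|S\zeta\|^2+\tau^2\mathbb E_k\|\xi\|_J^2 .$$

Since $S^2\preceq J/4$ and $(1-4\tau)^2\le1-7\tau$,

$$\mathbb E_k\|S\zeta^+\|^2\le(1-7\tau)\|S\zeta\|^2+4\tau^2\mathbb E_k\|\xi\|_J^2 .$$

Define

$$\Psi^k=\|\tilde b^k-b^\star\|_{K^{-1}}^2+\tfrac12\|S\zeta^k\|^2,$$

so that $\Psi^0=\|p^\star\|_Z^2$. The last two inequalities, (15), and $q_i=24\nu_iB_i$ yield

$$\mathbb E_k\Psi^{k+1}\le(1-4\tau)\Psi^k-\frac\tau2\|\delta^k\|^2+\frac\tau4\sum_i\frac{\|z_i^k-v_i^k\|^2}{B_i}. \tag{17}$$

**Part 3: The age of the anchors.** The second line of (16) gives $\tilde b^k=\chi^k+4\tau\sum_{j<k}\delta^j$. Hence

$$z^k-\chi^k=\delta^k+4\tau\sum_{j<k}\delta^j .$$

If the current anchor of block $i$ was computed at step $l$, then

$$z_i^k-v_i^k=\delta_i^k-\delta_i^l+4\tau\sum_{l\le j<k}\delta_i^j. \tag{18}$$

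In the first window, the same identity holds with the term $\delta_i^l$ omitted and the sum starting at zero.

Put $D_i^j=\mathbb E\|\delta_i^j\|^2$ for $j\ge0$, and $D_i^j=0$ for $j<0$. The mark $l$ is uniform in the preceding window of block $i$. It is independent of the trajectory in that window, because its value is used only afterward. Thus $\mathbb E\|\delta_i^l\|^2$ is the average of $D_i^j$ over that window.

Let $\Delta_i=\tau\ell_i\le(1+\bar\lambda_i)/20$. Cauchy–Schwarz in (18) gives

$$\mathbb E\|z_i^k-v_i^k\|^2\le3D_i^k+\frac{3+96\Delta_i^2}{\ell_i}\sum_{k-2\ell_i<j<k}D_i^j .$$

Set $\vartheta=(1-4\tau)^{-1}$. Since $\tau\le1/20$, we have $e^{4\tau}\le\vartheta\le e^{5\tau}$. Each index $j$ occurs in at most $2\ell_i$ of the sums above, always with lag less than $2\ell_i$. Therefore, for every horizon $k'$,

$$\begin{aligned}\sum_{k<k'}\vartheta^k\,\mathbb E\|z_i^k-v_i^k\|^2&\le\Big(3+2(3+96\Delta_i^2)e^{10\Delta_i}\Big)\sum_{k<k'}\vartheta^kD_i^k\\&\le B_i\sum_{k<k'}\vartheta^kD_i^k .\end{aligned} \tag{19}$$

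The last step uses $96\Delta_i^2\le(1+\bar\lambda_i)^2/4$, $e^{10\Delta_i}\le e^{1/2}e^{\bar\lambda_i/2}$ and $3+6.5\,e^{1/2}<14$.

**Part 4: Accuracy.** Multiply (17) by $\vartheta^{k+1}$, take expectations, sum over $k<k'$, and apply (19). This gives

$$\vartheta^{k'}\,\mathbb E\Psi^{k'}+\frac\tau4\sum_{k<k'}\vartheta^{k+1}\,\mathbb E\|\delta^k\|^2\le\|p^\star\|_Z^2 .$$

The index $k_\star$ is uniform over $1/\tau$ steps, all at least $T/\tau$. It follows that

$$\mathbb E\Psi^{k_\star}\le e^{-4T}\|p^\star\|_Z^2,\qquad\mathbb E\|\delta^{k_\star}\|^2\le4e^{-4T}\|p^\star\|_Z^2 .$$

Since $K\succeq4I$ and $z=\tilde b+\delta$,

$$\begin{aligned}\mathbb E\|\hat p-p^\star\|_Z^2&=\mathbb E\|z^{k_\star}-b^\star\|_{K^{-1}}^2\\&\le2\,\mathbb E\Psi^{k_\star}+\tfrac12\,\mathbb E\|\delta^{k_\star}\|^2\\&\le4e^{-4T}\|p^\star\|_Z^2\le\varepsilon^2\|p^\star\|_Z^2 .\end{aligned}$$

**Part 5: The number of calls.** Block $i$ receives at most $q_i(T+1)$ sampled calls in expectation. It also receives at most $1+20(T+1)/\bar\lambda_i$ calls at marked steps, and one call for the output.

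The function $\lambda\mapsto\lambda(1+\lambda)^2/\sinh(\lambda/2)$ is bounded on $(0,\infty)$. Hence $q_i$ is at most an absolute constant times $1/\bar\lambda_i$. For $\varepsilon\le1/2$, we also have $T+1\le4\log(1/\varepsilon)$. Finally,

$$\frac{\log(1/\varepsilon)}{\bar\lambda_i}=\max\Big\{1,\frac{\log(1/\varepsilon)}{\lambda_i}\Big\}.$$

Adding the three contributions proves the bound on $\mathbb EN_i$. □
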